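\documentclass[a4paper]{scrartcl}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}

\begin{center}
\LARGE\textbf{SHARP PROBABILISTIC STAR DISCREPANCY BOUNDS FOR LACUNARY POINT SETS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{3ex}

\begin{abstract}
ABSTRACT. Let $x$ be uniformly distributed in $[0,1)^d$. L\"obbe showed that, with high probability, the first $N$ points of the sequence $(\langle 2^{n-1}x\rangle)_{n\geq1}$ have star discrepancy $O(\sqrt{d\log d/N})$, which is a factor $\sqrt{\log d}$ above the bound for independent points. We remove this factor. With probability at least $1-\varepsilon$ the star discrepancy is at most $20\sqrt{(d+\log(1/\varepsilon))/N}$. For small $\varepsilon$ this bound is optimal up to an absolute constant whenever it is less than one. The upper bound extends, with a constant depending only on the gap, to $(\langle M_nx\rangle)_{n\geq1}$ for all real matrices $M_n$ that do not contract the $\ell^1$-norm and satisfy a Hadamard gap condition in this norm. For integer matrices with such gaps, the expected star discrepancy has the exact order $\min\{1,\sqrt{d/N}\}$.
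\end{abstract}

\section{Introduction}

Let $(x_n)_{n\geq1}$ be a sequence in $[0,1)^d$, and write $\lambda$ for Lebesgue measure and $\one_A$ for the indicator function of a set $A$. The quality of the distribution of the first $N$ points is measured by their \textit{star discrepancy}
\begin{equation}\label{def}
D_N^*=D_N^*(x_1,\ldots,x_N)=\sup_{y\in[0,1]^d}\left|\frac1N\sum_{n=1}^N\one_{[0,y)}(x_n)-\lambda([0,y))\right|,
\end{equation}
where $[0,y)=\prod_{i=1}^d[0,y_i)$. Classical constructions achieve $D_N^*=O((\log N)^d/N)$ in each fixed dimension, but such estimates say little unless $N$ is exponentially large in $d$. In high dimensions one therefore studies the \textit{inverse of the star discrepancy} $n(d,\delta)$, the least number of points with which $D_N^*\leq\delta$ can be achieved. Heinrich, Novak, Wasilkowski and Wo\'zniakowski \cite{HNWW01} obtained $n(d,\delta)=O(d\delta^{-2})$ by showing that independent uniform points satisfy
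\begin{equation}\label{mc}
D_N^*\leq C\sqrt{\frac dN}
\end{equation}
with positive probability. Explicit constants were given by Aistleitner \cite{A11} and by Aistleitner and Hofer \cite{AH14}, and Doerr \cite{D14} proved that (\ref{mc}) is the true order for $N\geq d$ independent points. By a theorem of Hinrichs \cite{H04}, there is an absolute constant $c>0$ such that any $N$ points in $[0,1)^d$ satisfy
\begin{equation}\label{hin}
D_N^*\geq c\min\{1,d/N\}.
\end{equation}
So the linear dependence of $n(d,\delta)$ on $d$ is optimal. Dick \cite{D26} recently showed that no bound which is polynomial in $d$ and $\delta^{-1}$ can have an exponent of $\delta^{-1}$ below $2$.

It is natural to ask whether (\ref{mc}) holds for points which are generated from a single uniformly distributed $x\in[0,1)^d$. Let $\langle\cdot\rangle$ denote the coordinatewise fractional part. The first $N$ points of the lacunary sequence $x_n=\langle2^{n-1}x\rangle$ can be simulated to $b$ binary digits from $d(N+b-1)$ random bits, whereas independent points need $dNb$ bits. For this sequence and $d\geq2$, L\"obbe \cite[Theorem 1.1]{L14a} proved that
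\begin{equation}\label{loebbe}
D_N^*\leq\left(87+\frac{7\log(1/\varepsilon)}{d}\right)\sqrt{\frac{d\log_2d}{N}}
\end{equation}
with probability at least $1-\varepsilon$. Neum\"uller and Pillichshammer \cite{NP18} obtained the same order $\sqrt{d\log d/N}$ for lacunary subsequences of digital Kronecker sequences, which have the law of $(\langle p^{n-1}x\rangle)_{n\geq1}$ for a prime $p$. In \cite{L14b} L\"obbe reached the order $\sqrt{d/N}$ with a different, hybrid sequence, whose lacunary part uses the growing multiplier $2^{\lceil\log_2i\rceil+1}$ in the $i$th coordinate. Outside the lacunary setting, Suzuki \cite{S26} proved (\ref{mc}) for points of bounded independence, which need still fewer random bits when $N$ is much larger than $d$.

We show that the factor $\sqrt{\log_2 d}$ in (\ref{loebbe}) can be removed without changing the sequence. Neither the digit structure nor the independence of the coordinates is needed for this. We consider
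\begin{equation}\label{seq}
x_n=\langle M_nx\rangle,\qquad x\text{ uniformly distributed in }[0,1)^d,
\end{equation}
where the $M_n$ are real $d\times d$ matrices such that, for some integer $k\geq1$,
\begin{equation}\label{gap}
\|M_nz\|_1\geq\|z\|_1\quad\text{and}\quad\|M_{n+k}z\|_1\geq2\|M_nz\|_1\qquad(n\geq1,\ z\in\R^d).
\end{equation}
The second inequality holds with $k=\lceil1/\log_2q\rceil$ under the \textit{Hadamard gap condition}
\begin{equation}\label{had}
\|M_{n+1}z\|_1\geq q\|M_nz\|_1\qquad(n\geq1,\ z\in\R^d)
\end{equation}
with $q>1$. One may take, for instance, an arbitrary real sequence with first term at least $1$ and ratios at least $q$ in each coordinate. One may also take the powers of any matrix $(m_{ij})$ with $|m_{jj}|\geq q+\sum_{i\neq j}|m_{ij}|$ for all $j$. Condition (\ref{had}) is different from the arithmetic gap condition of Conze, Le Borgne and Roger \cite{CBR12}, which we do not treat. Our main result is the following.

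\begin{theorem}\label{main}
Let $N,d,k\geq1$ be integers and let $(M_n)_{n\geq1}$ satisfy (\ref{gap}). For every $0<\varepsilon<1$, with probability at least $1-\varepsilon$, the points (\ref{seq}) satisfy
\begin{equation*}
D_N^*(x_1,\ldots,x_N)\leq20\sqrt{\frac{k\,(d+\log(1/\varepsilon))}{N}}.
\end{equation*}
In particular, this holds with $k=1$ for $x_n=\langle2^{n-1}x\rangle$, and more generally for $x_n=\langle\theta^{n-1}x\rangle$ with any real $\theta\geq2$.
\end{theorem}

Since $20\sqrt{1+s}<87+7s$ for $s\geq0$, the bound for $k=1$ is smaller than (\ref{loebbe}) for all $N$, $d$ and $\varepsilon$, even after $\log_2d$ has been deleted from (\ref{loebbe}). There is also a version for all $N$ at once.

\begin{corollary}\label{allN}
Assume (\ref{gap}) and let $0<\varepsilon<1$. With probability at least $1-\varepsilon$, the points (\ref{seq}) satisfy
\begin{equation*}
D_N^*\leq150\sqrt{\frac{k\,(d+\log(1/\varepsilon)+2\log\log_2(4N))}{N}}\qquad\text{for all }N\geq1.
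\end{equation*}
\end{corollary}

This improves the order $(\log N)\sqrt{d\log d/N}$ of \cite[Corollaries 2 and 4]{NP18} to the order which Aistleitner and Weimar \cite{AW13} obtained for independent points. Our last result shows that Theorem \ref{main} is sharp.

\begin{theorem}\label{lower}
For every $q>1$ there is a constant $c=c(q)>0$ with the following properties. Let $N,d\geq1$, and let the points (\ref{seq}) be defined by nonsingular integer matrices satisfying (\ref{had}).
\begin{itemize}
\item[(a)] We have $c\min\{1,\sqrt{d/N}\}\leq\E D_N^*\leq c^{-1}\min\{1,\sqrt{d/N}\}$.
\item[(b)] If the matrices are diagonal, then $D_N^*\geq c\min\{1,\sqrt{d/N}\}$ with probability at least $1-e^{-cd}$.
\item[(c)] If $x_n=\langle2^{n-1}x\rangle$ and $0<\varepsilon<c$, then $D_N^*\geq c\min\{1,\sqrt{(d+\log(1/\varepsilon))/N}\}$ with probability greater than $\varepsilon$.
\end{itemize}
\end{theorem}

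The dependence on $k$ in Theorem \ref{main} is optimal as well, because $M_n=2^{\lceil n/k\rceil-1}I$ satisfies (\ref{gap}) and repeats each point $\langle2^{n-1}x\rangle$ exactly $k$ times.

As in \cite{L14a}, we combine Aistleitner's chaining \cite{A11} with a splitting of the indices into residue classes. The logarithm in (\ref{loebbe}) arises because about $\log_2d$ classes are needed to make the summands within a class independent. We do without independence and estimate exponential moments directly, by an inequality of Lasota--Yorke type \cite{LY73}. Its constants are free of $d$ because we measure variation by a maximum over the coordinate directions and average out one coordinate at a time. These two devices come from the theory of coupled map lattices, see Keller and Liverani \cite{KL06} and Bardet, Gou\"ezel and Keller \cite{BGK07}. They can be used here because, for a box, the $d$ averaging errors have a sum which is bounded independently of $d$ (Lemma \ref{box}). The proof of Theorem \ref{lower}(b) adapts the greedy construction of Doerr \cite{D14}.

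\section{Preliminaries}

Inequalities between vectors are meant coordinatewise. For $v\leq w$ in $[0,1]^d$ we call $[0,w)\setminus[0,v)$ a \textit{bracket}. A \textit{$\delta$-bracketing cover} is a finite set $\Delta$ of such pairs $(v,w)$, with brackets of measure at most $\delta$, such that every $y\in[0,1]^d$ satisfies $v\leq y\leq w$ for some $(v,w)\in\Delta$.

\begin{lemma}[Gnewuch {\cite[Theorem 1.15]{G08}}]\label{cover}
For $d\geq1$ and $0<\delta\leq1$ there is a $\delta$-bracketing cover with at most $\frac12(2e)^d(\delta^{-1}+1)^d$ elements.
\end{lemma}

In the rest of this section we prove a substitute for Bernstein's inequality. Integrals without a domain are taken over $\R^d$, and $\ee_1,\ldots,\ee_d$ are the unit vectors. For $g\in L^1(\R^d)$ put
\begin{equation*}
V(g)=\sup_{z\neq0}\frac1{\|z\|_1}\int|g(y+z)-g(y)|\,dy.
\end{equation*}
By the triangle inequality, it suffices to take the supremum over vectors $z=s\ee_i$. A \textit{weight} is a nonnegative $g\in L^1(\R^d)$ with $V(g)<\infty$. The density $\chi$ of $x$ on $\R^d$ is a weight with $V(\chi)=2$.

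For an invertible matrix $T$ let $T_*g(y)=|\det T|^{-1}g(T^{-1}y)$, so that $\int T_*g=\int g$. A change of variables shows that
\begin{equation}\label{push}
V(T_*g)\leq V(g)/Q\qquad\text{if }\|Tz\|_1\geq Q\|z\|_1\text{ for all }z.
\end{equation}

\begin{lemma}\label{line}
Let $f$ be a bounded $\mathbb Z^d$-periodic Borel function. Suppose that for some $i$ and all $y\in\R^d$
\begin{equation*}
\int_0^1f(y+s\ee_i)\,ds=0\quad\text{and}\quad\int_0^1|f(y+s\ee_i)|\,ds\leq\eta.
\end{equation*}
Then $|\int gf|\leq\eta V(g)/4$ for every weight $g$.
\end{lemma}

\textit{Proof.} On each line in direction $\ee_i$, the positive and the negative part of $f$ have integral at most $\eta/2$ over a period. Hence the primitives of $f$ along this line are periodic and have oscillation at most $\eta/2$. Choose on each line the primitive whose maximum and minimum add up to zero. This defines a Borel function $F$ with $|F|\leq\eta/4$. Its difference quotients in direction $\ee_i$ are bounded and converge to $f$ almost everywhere. By dominated convergence,
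\begin{equation*}
\int gf=\lim_{s\to0}\int g(y)\frac{F(y+s\ee_i)-F(y)}s\,dy=\lim_{s\to0}\int F(y)\frac{g(y-s\ee_i)-g(y)}s\,dy.
\end{equation*}
The last integral is at most $\eta V(g)/4$ in absolute value. \eop

From now on, the indicator function of a Borel set $A\subseteq[0,1)^d$ is extended $\mathbb Z^d$-periodically to $\R^d$. Let $\kappa(A)$ be the least constant such that
\begin{equation}\label{kappa}
\left|\int g\,(\one_A-\lambda(A))\right|\leq\kappa(A)V(g)\qquad\text{for all weights }g.
\end{equation}
We call $A$ \textit{admissible} if $\kappa(A)\leq1$ and $A$ meets each axis-parallel line in an interval, which may be empty.

\begin{lemma}\label{box}
If an axis-parallel box $B\subseteq[0,1)^d$ has a side of length $\ell$, then $\kappa(B)\leq\min\{\ell,1/2\}$. All such boxes and all brackets are admissible.
\end{lemma}

\textit{Proof.} Let $B=I_1\times\cdots\times I_d$ have side lengths $\ell_1,\ldots,\ell_d$, where we may assume $\ell_1=\ell$. We have the telescoping identity
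\begin{equation*}
\one_B(y)-\lambda(B)=\sum_{i=1}^d\ell_1\cdots\ell_{i-1}\,(\one_{I_i}(y_i)-\ell_i)\prod_{j>i}\one_{I_j}(y_j).
\end{equation*}
Lemma \ref{line} applies to the $i$th summand in direction $\ee_i$, with $\eta=2\ell_1\cdots\ell_i(1-\ell_i)$. Therefore
\begin{equation*}
\kappa(B)\leq\frac12\sum_{i=1}^d\ell_1\cdots\ell_i(1-\ell_i)\leq\frac\ell2\left(1-\ell+\sum_{i=2}^d\ell_2\cdots\ell_{i-1}(1-\ell_i)\right).
\end{equation*}
The last sum equals $1-\ell_2\cdots\ell_d$, so $\kappa(B)\leq\ell-\ell^2/2\leq\min\{\ell,1/2\}$.

The indicator function of a bracket is the difference of those of two boxes, which gives $\kappa\leq1$. A line in direction $\ee_i$ meets $[0,w)\setminus[0,v)$ in $\emptyset$, $[0,w_i)$ or $[v_i,w_i)$. \eop

\begin{lemma}\label{mult}
Let $A$ be admissible and let $\varphi=\alpha+\beta\one_A\geq0$ with real constants $\alpha,\beta$. Then every weight $g$ satisfies
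\begin{equation*}
V(g\varphi)\leq(\sup\varphi+|\beta|)V(g)+2|\beta|\int g.
\end{equation*}
\end{lemma}

\textit{Proof.} Fix $z=s\ee_i$ and put $\psi(y)=|\one_A(y+z)-\one_A(y)|$. Then
\begin{equation*}
\int|(g\varphi)(y+z)-(g\varphi)(y)|\,dy\leq|s|V(g)\sup\varphi+|\beta|\int g\psi.
\end{equation*}
Since the sections of $A$ are intervals, the line mean $\bar\psi(y)=\int_0^1\psi(y+u\ee_i)\,du$ is at most $2|s|$. Lemma \ref{line}, applied to $\psi-\bar\psi$ with $\eta=4|s|$, gives $\int g\psi\leq2|s|\int g+|s|V(g)$. Divide by $|s|$ and take the supremum over $s$ and $i$. \eop

\begin{lemma}\label{mgf}
Let $a>0$ and $Q>1$, and let $T_1,\ldots,T_m$ be real $d\times d$ matrices with $\|T_1z\|_1\geq a\|z\|_1$ and $\|T_{n+1}z\|_1\geq Q\|T_nz\|_1$ for all $z$ and all $n<m$. Let $A$ be admissible, and let $t\in\R$ be such that $\sigma=e^{|t|}-1$ satisfies $1+2\sigma<Q$. Then
\begin{equation*}
\log\E\exp\left(t\sum_{n=1}^m(\one_A(T_nx)-\lambda(A))\right)\leq m\lambda(A)(e^t-1-t)+\frac{2\kappa(A)\sigma\,(m\sigma+Q/a)}{Q-1-2\sigma}.
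\end{equation*}
\end{lemma}

\textit{Proof.} Put $\beta=e^t-1$ and $\varphi=1+\beta\one_A=\exp(t\one_A)$. Define weights by
\begin{equation*}
g_1=(T_1)_*\chi,\qquad g_{n+1}=(T_{n+1}T_n^{-1})_*(g_n\varphi).
\end{equation*}
By induction, $g_n$ is the density of the image under $T_n$ of the measure $\chi(y)\prod_{l<n}\varphi(T_ly)\,dy$. With $Z_n=\E\prod_{l<n}\varphi(T_lx)$ we thus have $Z_n=\int g_n$ and $Z_{n+1}=\int g_n\varphi$ for $n\leq m$.

Let $\nu_n=V(g_n)/Z_n$. By (\ref{push}) we have $\nu_1\leq2/a$. From (\ref{push}), Lemma \ref{mult} and $Z_{n+1}\geq\min\{1,e^t\}Z_n$ we obtain
\begin{equation*}
\nu_{n+1}\leq\frac{(\max\{1,e^t\}+|\beta|)\nu_n+2|\beta|}{Q\min\{1,e^t\}}=\frac{(1+2\sigma)\nu_n+2\sigma}{Q},
\end{equation*}
where the equality holds for both signs of $t$. Iteration gives
\begin{equation*}
\nu_n\leq\frac2a\left(\frac{1+2\sigma}Q\right)^{n-1}+\frac{2\sigma}{Q-1-2\sigma},\qquad\text{hence}\qquad\sum_{n=1}^m\nu_n\leq\frac{2(m\sigma+Q/a)}{Q-1-2\sigma}.
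\end{equation*}
On the other hand, (\ref{kappa}) and $|\beta|\leq\sigma$ yield
\begin{equation*}
Z_{n+1}\leq Z_n\,(1+\beta\lambda(A)+\sigma\kappa(A)\nu_n).
\end{equation*}
As $Z_1=1$, it follows that $\log Z_{m+1}\leq m\beta\lambda(A)+\sigma\kappa(A)\sum_{n\leq m}\nu_n$. Subtracting $mt\lambda(A)$ completes the proof. \eop

For the points (\ref{seq}) and a fixed $N$ we write
\begin{equation*}
S(A)=\sum_{n=1}^N(\one_A(x_n)-\lambda(A)).
\end{equation*}

\begin{corollary}\label{bern}
Assume (\ref{gap}). Let $h\geq0$ be an integer, $\delta=2^{-h}$ and $K=k(h+5)$. If $A$ is admissible and $\lambda(A)\leq\delta$, then
\begin{equation}\label{b1}
\E\exp(tS(A)/K)\leq5\exp(\delta Nt^2/K)\qquad\text{for }|t|\leq1,
\end{equation}
and
\begin{equation}\label{b2}
\PP\left(|S(A)|>2\sqrt{K\delta Nu}\right)\leq10e^{-u}\qquad\text{for }0<u\leq\delta N/K.
\end{equation}
\end{corollary}

\textit{Proof.} For $r=1,\ldots,K$ let $S_r$ be the part of the sum $S(A)$ with $n\equiv r\pmod K$, and let $m_r$ be its number of terms. By (\ref{gap}), the matrices $M_r,M_{r+K},\ldots$ satisfy the assumptions of Lemma \ref{mgf} with $Q=2^{h+5}=32/\delta$ and $a=a_r=2^{\lfloor(r-1)/k\rfloor}$. For $|t|\leq1$ we have
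\begin{equation*}
e^t-1-t\leq(e-2)t^2,\qquad\sigma\leq(e-1)|t|,\qquad Q-1-2\sigma\geq0.86\,Q.
\end{equation*}
Hence
\begin{equation*}
\log\E e^{tS_r}\leq\left(e-2+\frac{2(e-1)^2}{0.86\cdot32}\right)m_r\delta t^2+\frac{2(e-1)}{0.86\,a_r}\leq m_r\delta t^2+\frac4{a_r}.
\end{equation*}
This is trivially true if $m_r=0$. We have $\sum_rm_r=N$ and $\sum_r1/a_r\leq2k\leq2K/5$, so H\"older's inequality gives
\begin{equation*}
\log\E e^{tS(A)/K}\leq\frac1K\sum_{r=1}^K\log\E e^{tS_r}\leq\frac{\delta Nt^2}K+\frac85.
\end{equation*}
Since $e^{8/5}<5$, this proves (\ref{b1}). Markov's inequality with $t=\pm\sqrt{Ku/(\delta N)}$ then gives (\ref{b2}). \eop

\section{Proof of main theorem}

\textit{Proof of Theorem \ref{main}.} Put $D=d+\log(1/\varepsilon)$. For $j\geq0$ define
\begin{equation*}
\delta_j=16^{-j},\qquad K_j=k(4j+5),\qquad u_j=\tfrac75(4j+5)D
\end{equation*}
and
\begin{equation*}
b_j=\sqrt{\frac{K_j\delta_ju_j}N}=\sqrt{\frac75}\;\frac{4j+5}{4^j}\sqrt{\frac{kD}N}.
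\end{equation*}
Since $b_j/\delta_j\to\infty$, there is a least integer $H\geq0$ with $b_H>\delta_H$. If $H=0$, then $D_N^*\leq1<b_0<20\sqrt{kD/N}$ and we are done. So let $H\geq1$. For $j<H$ we have $b_j\leq\delta_j$, which is equivalent to
\begin{equation}\label{range}
u_j\leq\delta_jN/K_j.
\end{equation}

For $j=1,\ldots,H$ take a $\delta_j$-bracketing cover $\Delta_j$ as in Lemma \ref{cover}, and let $\Gamma_j$ be the set of all points which occur in its pairs. For $1\leq j<H$ and $z\in\Gamma_{j+1}$ choose $(v,w)\in\Delta_j$ with $v\leq z\leq w$, and set $\pi_j(z)=v$. For $z\in\Gamma_1$ set $\pi_0(z)=0$. The family
\begin{equation*}
\mathcal F_j=\{[0,z)\setminus[0,\pi_j(z)):z\in\Gamma_{j+1}\}\qquad(0\leq j<H)
\end{equation*}
consists of brackets of measure at most $\delta_j$, and
\begin{equation*}
|\mathcal F_j|\leq2|\Delta_{j+1}|\leq(34e\cdot16^j)^d\leq e^{(4.53+2.78j)d}.
\end{equation*}

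Let $\Omega$ be the event that $|S(A)|\leq2Nb_j$ for all $j<H$ and all $A\in\mathcal F_j$. By Lemma \ref{box} and (\ref{range}) we may apply (\ref{b2}) with $h=4j$ and $u=u_j$. Using $u_j\geq(7+5.6j)d+\log(1/\varepsilon)$, we find
\begin{equation*}
1-\PP(\Omega)\leq\sum_{j<H}10\,|\mathcal F_j|\,e^{-u_j}\leq10\,\varepsilon\sum_{j\geq0}e^{-2.47-2.82j}<\varepsilon.
\end{equation*}

Suppose that $\Omega$ occurs. For $z\in\Gamma_H$, successive application of $\pi_{H-1},\ldots,\pi_0$ splits $[0,z)$ into disjoint sets, one from each family $\mathcal F_j$. Thus $|S([0,z))|\leq2N\sum_{j<H}b_j$. For an arbitrary $y\in[0,1]^d$ choose $(v,w)\in\Delta_H$ with $v\leq y\leq w$. Then $v,w\in\Gamma_H$ and
\begin{equation*}
S([0,v))-N\delta_H\leq S([0,y))\leq S([0,w))+N\delta_H.
\end{equation*}
Since $\delta_H<b_H$ and $\sum_{j\geq0}(4j+5)4^{-j}=76/9$, we conclude that
\begin{equation*}
D_N^*\leq2\sum_{j\geq0}b_j=\frac{152}9\sqrt{\frac75}\sqrt{\frac{kD}N}<20\sqrt{\frac{kD}N}.
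\end{equation*}
This proves the theorem. \eop

\textit{Proof of Corollary \ref{allN}.} Condition (\ref{gap}) is preserved when initial terms are deleted, so Theorem \ref{main} applies to every block of consecutive indices. For integers $0\leq j\leq m$, divide $\{1,\ldots,2^{m+1}\}$ into $2^{m+1-j}$ blocks of length $2^j$. Apply the theorem to each of them with failure probability $\varepsilon(m+2)^{-2}4^{-(m+1-j)}$. Summed over all blocks and all $j$ and $m$, these probabilities are at most $\varepsilon\sum_{m\geq0}(m+2)^{-2}<\varepsilon$.

Suppose that all the resulting bounds hold, and let $2^m\leq N<2^{m+1}$. The binary expansion of $N$ splits $\{1,\ldots,N\}$ into such blocks, with at most one block of each length $2^{m-i}$. Put $D'=d+\log(1/\varepsilon)+2\log(m+2)$, so that $D'\geq\log4$. By the triangle inequality,
\begin{equation*}
ND_N^*\leq20\sum_{i=0}^m\sqrt{k2^{m-i}(D'+(i+1)\log4)}\leq20\sqrt{kND'}\sum_{i\geq0}2^{-i/2}\sqrt{i+2}.
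\end{equation*}
By Jensen's inequality the last series is at most $(2+\sqrt2)(3+\sqrt2)^{1/2}<7.5$. Finally, $m+2\leq\log_2(4N)$. \eop

\section{Proof of the lower bounds}

In this section the $M_n$ are nonsingular integer matrices satisfying (\ref{had}), $k=\lceil1/\log_2q\rceil$, and all constants depend only on $q$. Each $x_n$ is now uniformly distributed. For a positive integer $R$ we have $\langle RM_nx\rangle=\langle M_n\langle Rx\rangle\rangle$, so replacing every $M_n$ by $RM_n$ does not change the law of $(x_n)_{n\geq1}$. We may therefore assume
\begin{equation}\label{scale}
\|M_nz\|_1\geq a\|z\|_1\qquad(n\geq1,\ z\in\R^d)
\end{equation}
with $a$ as large as we wish. In particular, Theorem \ref{main} and Corollary \ref{bern} apply.

\begin{lemma}\label{thin}
There are constants $0<p_0\leq1/2$ and $c_0>0$ with the following property. Let $E\subseteq[0,1)^d$ be an axis-parallel box with a side of length $p\in(0,p_0]$ and with $\lambda(E)\geq p/2$. Let $\mathcal N$ be a set of $m\geq1/p$ indices. Then $Y=\sum_{n\in\mathcal N}(\one_E(x_n)-\lambda(E))$ satisfies
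\begin{equation*}
\PP(Y\leq-c_0\sqrt{mp})\geq c_0.
\end{equation*}
\end{lemma}

\textit{Proof.} We have $\lambda(E)\leq p$, and $\kappa(E)\leq p$ by Lemma \ref{box}. Fix $t_0\in(0,1]$ with $2e^{t_0}-1\leq(1+q)/2$. Lemma \ref{mgf} with $Q=q$ and $a\to\infty$ gives $\log\E e^{tY}\leq C_1mpt^2$ for $|t|\leq t_0$. Taking $t=\pm t_0/\sqrt{mp}$, we obtain
\begin{equation}\label{fourth}
\E Y^4\leq C_2(mp)^2.
\end{equation}

To estimate the variance, let $n,l\geq1$ and consider $g=(M_{n+l}M_n^{-1})_*(\one_E\cdot(M_n)_*\chi)$. Then $\int g=\lambda(E)$ and $\int g\one_E=\PP(x_n\in E,\,x_{n+l}\in E)$. By (\ref{push}), (\ref{scale}) and Lemma \ref{mult} we have $V(g)\leq q^{-l}(2+4/a)$. Using (\ref{kappa}) and letting $a\to\infty$, we see that the covariance of $\one_E(x_n)$ and $\one_E(x_{n+l})$ is at least $-2pq^{-l}$. It is also at least $-\lambda(E)^2\geq-p^2$, and hence at least $-\sqrt2\,p^{3/2}q^{-l/2}$. For sufficiently small $p_0$ it follows that
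\begin{equation*}
\E Y^2\geq m\left(\frac p4-2\sqrt2\,p^{3/2}\sum_{l\geq1}q^{-l/2}\right)\geq\frac{mp}8.
\end{equation*}
H\"older's inequality and (\ref{fourth}) give $\E|Y|\geq(\E Y^2)^{3/2}(\E Y^4)^{-1/2}\geq c_1\sqrt{mp}$. Since $\E Y=0$, the negative part of $Y$ has mean at least $\frac12c_1\sqrt{mp}$. Its second moment is at most $\sqrt{C_2}\,mp$ by (\ref{fourth}). The claim now follows from the Paley--Zygmund inequality. \eop

\textit{Proof of Theorem \ref{lower}.} Fix an integer $h$ so large that $\gamma=2^{-h}$ and $K=k(2h+5)$ satisfy
\begin{equation}\label{gamma}
\gamma\leq p_0\qquad\text{and}\qquad2\gamma\sqrt{3K}\leq\tfrac14c_0^2\sqrt\gamma.
\end{equation}
If $N<3Kd/\gamma^2$, the lower bounds in (a) and (b) follow from (\ref{hin}). In proving them we therefore assume $N\geq3Kd/\gamma^2$. Put $p=\gamma/d$, so that $N\geq2/p$ and $(1-p)^d\geq1/2$.

\medskip
(a) Integrating the tail bound of Theorem \ref{main} gives $\E(D_N^*)^2\leq400k(d+1)/N$. Together with $D_N^*\leq1$, this proves the upper bound.

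For the lower bound, call a coordinate $y_i$ of a point $y\in[0,1)^d$ \textit{large} if $y_i\geq1-p$. Let $E_i$ be the box of all points whose only large coordinate is the $i$th one. It has a side of length $p$ and measure at least $p/2$. Hence $\E|S(E_i)|\geq c_0^2\sqrt{Np}$ by Lemma \ref{thin}.

For $J\subseteq\{1,\ldots,d\}$ let $B_J$ be the set of points with no large coordinate in $J$. It is a box of the form $[0,y)$. Let $R_J$ be the set of points outside $B_J$ which have at least two large coordinates. Then
\begin{equation}\label{partition}
1=\one_{B_J}+\sum_{i\in J}\one_{E_i}+\one_{R_J}.
\end{equation}
Choose for $J$ either the set of all $i$ with $S(E_i)>0$ or its complement. One of these choices shows that
\begin{equation}\label{split}
ND_N^*\geq\frac12\sum_{i=1}^d|S(E_i)|-\max_J|S(R_J)|.
\end{equation}

A point of $R_J$ stays in $R_J$ when one of its coordinates is increased within $[0,1)$, so the sections of $R_J$ are intervals. By (\ref{partition}) and Lemma \ref{box} we have $\kappa(R_J)\leq1/2+dp\leq1$. Thus $R_J$ is admissible, and $\lambda(R_J)\leq\binom d2p^2\leq\gamma^2$. We apply (\ref{b1}) with $\delta=\gamma^2$ and with $\pm t$, where $t=\sqrt{3Kd/(\gamma^2N)}\leq1$. By Jensen's inequality and $\log(10\cdot2^d)\leq3d$,
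\begin{equation*}
\E\max_J|S(R_J)|\leq\frac Kt\log\left(10\cdot2^de^{\gamma^2Nt^2/K}\right)\leq\frac{3Kd}t+\gamma^2Nt=2\gamma\sqrt{3KdN}.
\end{equation*}
Taking expectations in (\ref{split}) and using (\ref{gamma}), we get $N\,\E D_N^*\geq\frac14c_0^2\sqrt{\gamma dN}$.

\medskip
(b) The coordinate sequences $(x_{n,i})_{n\geq1}$, $i=1,\ldots,d$, are now independent, and each satisfies the assumptions of this section in dimension one. We successively choose $y_1,\ldots,y_d\in\{1-p,1\}$, with $y_i$ depending only on the first $i$ coordinates of $x$, such that the boxes
\begin{equation*}
A_i=[0,y_1)\times\cdots\times[0,y_i)\times[0,1)^{d-i}
\end{equation*}
satisfy $S(A_i)\geq0$. This inequality holds for $A_0=[0,1)^d$.

Suppose that $A_{i-1}$ has been chosen. The set $\mathcal N_i=\{n\leq N:x_n\in A_{i-1}\}$ depends only on the first $i-1$ coordinates of $x$, and it has at least $N\lambda(A_{i-1})\geq N/2\geq1/p$ elements. Put
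\begin{equation*}
Y_i=\sum_{n\in\mathcal N_i}(\one_{[1-p,1)}(x_{n,i})-p),
\end{equation*}
and call step $i$ successful if $Y_i\leq-c_0\sqrt{Np/2}$. In this case we set $y_i=1-p$, which gives
\begin{equation*}
S(A_i)=(1-p)S(A_{i-1})-Y_i\geq(1-p)S(A_{i-1})+c_0\sqrt{Np/2}.
\end{equation*}
Otherwise we set $y_i=1$, so that $A_i=A_{i-1}$.

By Lemma \ref{thin}, step $i$ is successful with probability at least $c_0$, conditionally on the first $i-1$ coordinates of $x$. The number of successful steps therefore stochastically dominates a binomial variable with parameters $d$ and $c_0$. By Chernoff's inequality it is at least $c_0d/2$ with probability at least $1-e^{-c_0d/8}$. On this event
\begin{equation*}
ND_N^*\geq S(A_d)\geq(1-p)^d\,\frac{c_0d}2\,c_0\sqrt{\frac{Np}2}\geq\frac{c_0^2}{6}\sqrt{\gamma dN}.
\end{equation*}

\medskip
(c) Let $N\geq1$ be arbitrary. If $d\geq\log(1/\varepsilon)$, the claim follows from (b) after decreasing $c$. So let $d<\log(1/\varepsilon)$, where we may assume $\varepsilon\leq e^{-3}$. For $B=[0,1/2)\times[0,1)^{d-1}$, the variable $2S(B)$ is a sum of $N$ independent uniform signs, given by the binary digits of the first coordinate of $x$. Split these signs into $r=\min\{N,\lfloor\frac13\log(1/\varepsilon)\rfloor\}$ groups of size at least $N/(2r)$. By symmetry and the Paley--Zygmund inequality, a sum of $m$ such signs is at least $\sqrt m/2$ with probability at least $3/32>e^{-3}$. With probability greater than $e^{-3r}\geq\varepsilon$ this happens in all groups, and then $D_N^*\geq\sqrt{r/(32N)}$. Since $r\geq\min\{N,(d+\log(1/\varepsilon))/12\}$, the proof is complete. \eop

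\end{document}
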